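\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}

\title{Moving horizon state and parameter estimation with an excitation-independent horizon for $C^1$ systems on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing convergence results for joint moving horizon estimation of states and parameters need a horizon that grows as the excitation becomes slower or weaker. We remove this dependence for continuously differentiable systems on compact sets whose states, for known parameters, are exponentially detectable with respect to additive disturbances. Our scheme solves two problems per step, with the horizon that the standard analysis requires when the parameters are known. It uses no excitation constants and no excitation test. The joint error converges robustly and exponentially, at a rate arbitrarily close to the known-parameter rate, on every trajectory that satisfies a uniform excitation condition of any level and duration. Up to an arbitrarily small enlargement of the sets, this condition is necessary for any estimator to converge in this sense under additive disturbances. The global error constants involve a search of the parameter set and can be very large. We show that estimators with few bits of memory cannot avoid a long transient.
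\end{abstract}

\section{Introduction}

A state estimator that relies on an uncertain model has to learn the model parameters from the data it uses for the states. These two tasks often have different time scales. A few samples may determine the state of a known model, while information about the parameters arrives slowly, at a pace unknown to the designer. This paper shows that the horizon of a moving horizon estimation (MHE) scheme can be chosen for the first task alone.

For known models, MHE is robustly stable under exponential incremental input/output-to-state stability ($\delta$-IOSS) if the horizon is long enough, see \citet{Knuefer2023} and \citet{Lyap2023}. \citet{SM23a} carried this over to unknown constant parameters. Their main theorem uses a joint $\delta$-IOSS Lyapunov function with bounds $\underline M,\overline M$ and rate $\lambda$, valid for pairs of trajectories that are excited over $T$ steps. It requires
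\begin{equation}\label{eq:old}
N\ge T,\qquad 4\lambda_{\max}(\overline M,\underline M)\lambda^N<1,
\end{equation}
where $N$ is the horizon and the generalized eigenvalue $\lambda_{\max}(\overline M,\underline M)$ grows as the excitation weakens. It also assumes that the true and the estimated trajectory form an excited pair at every step. \citet{SM23b} allow horizons without excitation by monitoring the excitation online. Their errors are always bounded and converge exponentially if excited horizons recur with bounded gaps. The excitation must still occur within one horizon, and its constants enter both the weights and the horizon conditions. \citet{Muntwiler2023} need no excitation and obtain practical stability of the state estimate, without parameter convergence.

Other methods carry information beyond the horizon or search for the parameters. Kalman-type updates of the prior weight are classical in MHE \citep{Rao2003,Kuehl2011}. As in the extended Kalman filter \citep{Reif1999}, the information they retain is local. Observers with recorded data give regional results for linearly parameterized systems, see, e.g., \citet{Taghavifar2026}. Supervisory observers \citep{Chong2015} reach a prescribed accuracy with a sufficiently large bank of observers. \citet{Tyukin2013} explore the parameter set along a dense trajectory, for a structured class of systems and with non-uniform convergence.

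\textit{Contribution}\quad We consider $C^1$ systems on compact sets that are exponentially $\delta$-IOSS, with respect to additive disturbances, when the parameter is known. For these systems we replace \eqref{eq:old} by the horizon condition of known-parameter MHE and make no assumption on the estimated trajectories. One fixed scheme then converges robustly and exponentially under uniform excitation of any level and duration, at a rate that depends on neither (Theorem~\ref{thm:main}). The excitation condition is necessary, up to enlarging the sets (Proposition~\ref{prop:nec}). None of the three joint schemes above has this property for any fixed horizon (Proposition~\ref{prop:fail}). The price is a possibly long transient, which cannot be avoided with little memory (Proposition~\ref{prop:memory}).

The design builds on known ideas. Besides the Kalman-type weight and the horizon argument of \citet{Lyap2023}, we use a dense search \citep{Martensson1985,Tyukin2013}, the rejection of candidates that miss a prescribed decay \citep{Fu1986}, a monitoring signal \citep{Chong2015}, and switching between a local and a global estimator \citep{Astolfi2020}. What we add is a way of combining them in which no threshold depends on the excitation, although the region of local convergence does.

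\textit{Notation}\quad We write $\I_{[a,b]}$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|z\|_\Gamma^2=z^\top\Gamma z$. Tuples of vectors are identified with stacked vectors. The Jacobian of $r$ is $Dr$.

\section{Problem setup}

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f_{\rm s}(x_t,u_t,d_t,\theta),\qquad y_t=h_{\rm s}(x_t,u_t,d_t,\theta),\qquad t\ge0,
\end{equation}
with states $x_t\in\X$, known inputs $u_t\in\U$, disturbances $d_t\in\mathbb D$, and an unknown constant parameter $\theta\in\Theta\subset\mathbb R^o$. Let $f$ and $h$ be the maps obtained by setting $d=0$. Given $\hat z_0\in\X\times\Theta$, we seek estimates $\hat z_t=(\hat x_t,\hat\theta_t)$ whose error $e_t=(x_t,\theta)-\hat z_t$ satisfies
\begin{equation}\label{eq:RGES}
\|e_t\|\le\max\Big\{c_1\rho_1^t\|e_0\|,\ \max_{j\in\I_{[1,t]}}c_2\rho_2^{j-1}\|d_{t-j}\|\Big\},\qquad t\ge0,
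\end{equation}
with $c_1,c_2>0$ and $\rho_1,\rho_2\in[0,1)$. This is the property considered by \citet{SM23a}.

\begin{assum}[Regularity]\label{ass:reg}
The sets $\X,\U,\Theta$ are compact and $\mathbb D$ is bounded. There are compact sets $\X',\Theta'$ containing $\X,\Theta$ in their interiors, and an open set $O\supset\X'\times\Theta'$, such that $f$, $h$ and their Jacobians with respect to $(x,\theta)$ are jointly continuous for $(x,\theta)\in O$, $u\in\U$. For some $L_d$, we have $\|f_{\rm s}-f\|+\|h_{\rm s}-h\|\le L_d\|d\|$ on $\X\times\U\times\mathbb D\times\Theta$.
\end{assum}

For a sequence of states $\xi$ and a parameter $\vartheta$, define the \emph{defects}
\[
\delta_j(\xi,\vartheta)=\big(\xi_{j+1}-f(\xi_j,u_j,\vartheta),\ y_j-h(\xi_j,u_j,\vartheta)\big).
\]
They are the disturbances with which $(\xi,\vartheta)$ explains the data in the additive model
\begin{equation}\label{eq:add}
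\xi_{j+1}=f(\xi_j,u_j,\vartheta)+d_j',\qquad y_j=h(\xi_j,u_j,\vartheta)+d_j''.
\end{equation}
The true trajectory satisfies $\|\delta_j(x,\theta)\|\le L_d\|d_j\|$.

A \emph{window} at time $t\ge N$ is a vector $p=(\xi_{t-N},\dots,\xi_t,\vartheta)$. Its two ends are $p^-=(\xi_{t-N},\vartheta)$ and $p^+=(\xi_t,\vartheta)$. For a weight $Q\succ0$, its residual is
\[
r_t(p)=Q^{1/2}\big(\delta_{t-N}(\xi,\vartheta),\dots,\delta_{t-1}(\xi,\vartheta)\big).
\]
We set $\PP=\X^{N+1}\times\Theta$ and $\PP'=(\X')^{N+1}\times\Theta'$. Differences of residuals do not depend on the outputs.

\begin{assum}[Detectability for known parameters]\label{ass:det}
There are $N\ge1$, $P,Q\succ0$ and $\kappa\in(0,1/4)$ such that, for all inputs in $\U$, all $\vartheta\in\Theta$ and all $\xi,\tilde\xi\in(\X')^{N+1}$,
\begin{equation}\label{eq:det}
\|\xi_t-\tilde\xi_t\|_P^2\le\kappa\|\xi_{t-N}-\tilde\xi_{t-N}\|_P^2+\|r_t(\xi,\vartheta)-r_t(\tilde\xi,\vartheta)\|^2 .
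\end{equation}
\end{assum}

Both windows in \eqref{eq:det} have the same parameter, so no excitation is involved. Suppose that, for each fixed $\vartheta$, the model \eqref{eq:add} has a $\delta$-IOSS Lyapunov function for the \emph{states} on $\X'$, with quadratic supply rate, bounds $\underline M_x,\overline M_x$ and rate $\lambda_x$ that are all independent of $\vartheta$. Applying its dissipation inequality $N$ times gives \eqref{eq:det} with $P=\underline M_x$ and $\kappa=\lambda_{\max}(\overline M_x,\underline M_x)\lambda_x^N$. Hence $\kappa<1/4$ is the horizon condition of \citet{Lyap2023} for a known model. From now on, we use state coordinates in which $P=I$.

\begin{defn}[Excitation]\label{def:exc}
Let $\gamma>0$, and let $T$ map $(0,\infty)$ to the positive integers. A trajectory of \eqref{eq:sys} is \emph{$(\gamma,T)$-exciting} if, for all $\varepsilon>0$, $s\ge0$, $\vartheta\in\Theta'$ and all sequences $\xi$ in $\X'$,
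\[
\max_{s\le j<s+T(\varepsilon)}\max\big\{\|\delta_j(\xi,\vartheta)\|,\|\delta_j(x,\theta)\|\big\}\le\varepsilon
\quad\Longrightarrow\quad\|\vartheta-\theta\|\le\gamma\varepsilon .
\]
\end{defn}

Thus a parameter that explains the data well for long enough must be close to the true one. Persistence of excitation over a fixed interval corresponds to a constant function $T$. If a joint $\delta$-IOSS Lyapunov function is valid, on all long time intervals, for the true trajectory paired with every trajectory of \eqref{eq:add} in $\X'\times\Theta'$, then its dissipation inequality gives the property with $T(\varepsilon)=O(\log(2+1/\varepsilon))$. Neither $\gamma$ nor $T$ is used in the design.

\section{Moving horizon estimation with an excitation-independent horizon}\label{sec:scheme}

Let $q=2\sqrt\kappa<1$. Choose any $\beta>0$ and any $b>0$ with $b\ge\operatorname{diam}\X$. Choose \emph{trial values} $\vartheta^{(0)},\vartheta^{(1)},\ldots\in\Theta$ with the following property: for each $\varepsilon>0$ there is $M(\varepsilon)$ such that any $M(\varepsilon)$ consecutive trial values form an $\varepsilon$-net of $\Theta$. For instance, fix a dense sequence in $\Theta$ and let $\vartheta^{(i)}$ be its term with index $l$, where $2^l$ is the largest power of two dividing $i+1$.

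Besides $\hat z_t$, the scheme updates a weight $\Gamma_t$, a monitoring signal $m_t$, an auxiliary state $\check x_t$, the index $i_t$ of the current trial value, and the number $a_t$ of tests this value has passed. For $t\in\I_{[1,N-1]}$, let $\hat\theta_t=\hat\theta_0$ and let $\hat x_t$ be a point of $\X$ nearest to $f(\hat x_{t-1},u_{t-1},\hat\theta_0)$. For $t\in\I_{[0,N-1]}$, set $\Gamma_t=I$, $\check x_t=\hat x_t$ and $m_t=i_t=a_t=0$. At each time $t\ge N$, perform four steps.

\begin{enumerate}
\item \emph{Joint problem.} Let $p_t^\circ$ minimize
\begin{equation}\label{eq:joint}
J_t(p)=\kappa\|p^--\hat z_{t-N}\|_{\Gamma_{t-N}}^2+\|r_t(p)\|^2\quad\text{over }p\in\PP.
\end{equation}
\item \emph{Test problem.} With $\check\vartheta_t=\vartheta^{(i_{t-N})}$, let $\check\xi$ attain
\begin{equation}\label{eq:test}
V_t=\min_{\xi\in\X^{N+1}}\ \kappa\|\xi_{t-N}-\check x_{t-N}\|^2+\|r_t(\xi,\check\vartheta_t)\|^2 .
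\end{equation}
Set $\check p_t=(\check\xi,\check\vartheta_t)$, $\check x_t=\check\xi_t$ and
\begin{equation}\label{eq:age}
(i_t,a_t)=\begin{cases}(i_{t-N},\,a_{t-N}+1)&\text{if }\sqrt{V_t}\le bq^{a_{t-N}+1},\\(i_{t-N}+1,\,0)&\text{otherwise (rejection).}\end{cases}
\end{equation}
\item \emph{Selection.} With $g_t(p)=\|p^--\hat z_{t-N}\|^2+\|r_t(p)\|^2$, select
\begin{equation}\label{eq:select}
p_t=\begin{cases}\check p_t&\text{if }\beta q^{a_t}\le\kappa m_{t-N}+g_t(p_t^\circ),\\p_t^\circ&\text{otherwise.}\end{cases}
\end{equation}
Set $\hat z_t=p_t^+$ and $m_t=\kappa m_{t-N}+g_t(p_t)$.
\item \emph{Weight update.} Define the symmetric matrix $\Gamma_t$ by
\begin{equation}\label{eq:Gamma}
\|z\|_{\Gamma_t}^2=\min_{\Delta:\ \Delta^+=z}\ \kappa\|\Delta^-\|_{\Gamma_{t-N}}^2+\|Dr_t(p_t)\Delta\|^2 ,
\end{equation}
where $\Delta$ ranges over all vectors of the dimension of a window.
\end{enumerate}

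The minima in \eqref{eq:joint} and \eqref{eq:test} exist by compactness. The update \eqref{eq:Gamma} is a Schur complement of the Gauss--Newton matrix of $J_t$. Only the data and variables of the last $N$ steps are stored.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:det} hold, and consider the above scheme with any choice of global minimizers. For every $\gamma$, every $T$ and every $\bar\rho\in\big((4\kappa)^{1/(2N)},1\big)$, there are $c_1,c_2>0$ such that \eqref{eq:RGES} holds with $\rho_1=\rho_2=\bar\rho$ for all $(\gamma,T)$-exciting trajectories of \eqref{eq:sys} and all $\hat z_0\in\X\times\Theta$.
\end{thm}

The proof is given in Section~\ref{sec:proof}.

\begin{rem}[Rate and constants]
The number $(4\kappa)^{1/(2N)}$ is the rate that the standard argument gives for a known parameter, see \eqref{eq:iss} below. The excitation affects only $c_1$ and $c_2$. Our bounds on these constants grow exponentially with the time needed to run through a fine net of $\Theta$. If the initial error and all disturbances are small enough, the constants do not depend on the trial values, see \eqref{eq:local}.
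\end{rem}

\begin{rem}[Scope]
The abstract theorem of \citet{SM23a} needs neither differentiability nor compactness, although their construction of a Lyapunov function uses both. Theorem~\ref{thm:main} does not cover systems without these properties. It also makes no claim when the gaps in the excitation are unbounded. The bounds of \citet{SM23b} and \citet{Muntwiler2023} address that situation.
\end{rem}

\section{Convergence analysis}\label{sec:proof}

Throughout this section, the hypotheses of Theorem~\ref{thm:main} hold and the trajectory is $(\gamma,T)$-exciting. The recursion links only times that differ by $N$. We therefore fix $t_0\in\I_{[0,N-1]}$ and let a subscript $k$ stand for the time $t_0+kN$. Constants may depend on the system, the design, $\gamma$, $T$ and $\bar\rho$. They do not depend on $t_0$, $k$, the trajectory or $\hat z_0$.

For $k\ge1$, let $p_k^*\in\PP$ be the true window and $w_k=\|r_k(p_k^*)\|$. With $\rho=\bar\rho^N\in(q,1)$, set
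\[
E_0=\|e_0\|,\qquad E_k=\max\{\rho E_{k-1},w_k\}.
\]
Then $w_j\le E_j\le\rho^{j-k}E_k$ for $1\le j\le k$. Our aim is to bound $\|e_k\|$ by a multiple of $E_k$.

By Assumption~\ref{ass:reg}, some $L\ge1$ is a Lipschitz constant of all $r_k$ on $\PP'$ and bounds $\|Dr_k\|$ there. Choose $\tau_0>0$ such that $p+\Delta\in\PP'$ whenever $p\in\PP$ and $\|\Delta\|\le\tau_0$. By uniform continuity, there is a nondecreasing function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that for these $p$ and $\Delta$,
\begin{equation}\label{eq:lin}
\begin{aligned}
\|Dr_k(p+\Delta)-Dr_k(p)\|&\le\omega(\|\Delta\|),\\
\|r_k(p+\Delta)-r_k(p)-Dr_k(p)\Delta\|&\le\omega(\|\Delta\|)\|\Delta\|.
\end{aligned}
\end{equation}
A window is recovered from $p^-$ and its defects by $N$ steps of \eqref{eq:add}, and the same holds after linearization. Hence there is $c_0\ge1$ such that, for all $p,\tilde p\in\PP$ and all $\Delta$,
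\begin{equation}\label{eq:win}
\begin{aligned}
\|p-\tilde p\|&\le c_0\big(\|p^--\tilde p^-\|+\|r_k(p)-r_k(\tilde p)\|\big),\\
\|\Delta\|&\le c_0\big(\|\Delta^-\|+\|Dr_k(p)\Delta\|\big).
\end{aligned}
\end{equation}

Write $\mathcal I(k,n)=\I_{[k-n+1,k]}$. The \emph{jumps} of windows $\pi_j$, $j\in\mathcal I(k,n)$, are the numbers $\|\pi_j^--\pi_{j-1}^+\|$ with $j-1,j\in\mathcal I(k,n)$. For $k\ge n$, these windows form an \emph{$\eta$-chain} if their jumps and all $\|r_j(\pi_j)\|$ and $w_j$, $j\in\mathcal I(k,n)$, are at most $\eta$. The excitation enters only through the following lemma, which is proved in the appendix.

\begin{lem}\label{lem:exc}
(a) For every $\varepsilon>0$ there are $n\ge1$ and $\eta>0$ such that every $\eta$-chain in $\PP$ on $\mathcal I(k,n)$ satisfies $\|\pi_k-p_k^*\|\le\varepsilon$.

(b) For every $B\ge1$ there are $n\ge1$ and $\eta\in(0,1]$ with the following property. If $k\ge n$ and $w_j\le\eta$ on $\mathcal I(k,n)$, then there are no vectors $\Delta_j$, $j\in\mathcal I(k,n)$, that share one parameter component of norm one, have jumps at most $\eta$, and satisfy $\|\Delta_j\|\le B$ and $\|Dr_j(p_j^*)\Delta_j\|\le\eta$.
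\end{lem}

The next lemma shows that the weight becomes well conditioned after a bounded number of accurate steps, whatever happened before.

\begin{lem}\label{lem:weight}
Let $\bar c^2=1+L^2/(1-\kappa)$ with $\bar c>0$, and split $z=(v,\psi)$ into its state and parameter components.

(a) For all $k\ge0$ and all $z$,
\begin{equation}\label{eq:Gbounds}
\kappa^{k/2}\|\psi\|\le\|z\|_{\Gamma_k}\le\bar c\|z\|,\qquad\|v\|\le\|z\|_{\Gamma_k}+\bar c\|\psi\|.
\end{equation}

(b) There are $n_\Gamma\ge1$ and $\eta_\Gamma,c_\Gamma>0$ with the following property. If $\|p_j-p_j^*\|\le\eta_\Gamma$ and $w_j\le\eta_\Gamma$ for all $j\ge1$ in $\mathcal I(k,n_\Gamma)$, then $\|z\|\le c_\Gamma\|z\|_{\Gamma_k}$ for all $z$.
\end{lem}

\begin{proof}
(a) We argue by induction from $\Gamma_0=I$. The lower bound follows because $\Delta^-$ and $\Delta^+$ have the same parameter component. For the upper bound, take in \eqref{eq:Gamma} the vector $\Delta$ whose states are all zero except the last, and use $\kappa\bar c^2+L^2\le\bar c^2$.

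Differentiating \eqref{eq:det} at $p_k$ gives $\|\Delta^+\|^2\le\kappa\|\Delta^-\|^2+\|Dr_k(p_k)\Delta\|^2$ for all $\Delta$ with zero parameter component. By induction, $\|v\|\le\|(v,0)\|_{\Gamma_k}$. The triangle inequality gives the last bound in \eqref{eq:Gbounds}.

(b) Take $n,\eta$ from Lemma~\ref{lem:exc}(b) for $B=c_0(\bar c+3)$. Let $n_\Gamma=n$, and choose $\eta_\Gamma\le\min\{\eta,\tau_0\}$ with $B\omega(\eta_\Gamma)\le\eta/2$. We claim that
\begin{equation}\label{eq:claim}
\|z\|_{\Gamma_k}\ge\tfrac12\eta\kappa^{n/2}\|\psi\|.
\end{equation}
For $k<n$ this follows from (a). Let $k\ge n$ and suppose that \eqref{eq:claim} fails for some $z$ with $\|\psi\|=1$. Take minimizers in \eqref{eq:Gamma} backwards for $n$ steps, with $\Delta_k^+=z$ and $\Delta_{j-1}^+=\Delta_j^-$. They have zero jumps and parameter component $\psi$, and they satisfy
\[
\|\Delta_j^-\|_{\Gamma_{j-1}}\le\eta/2,\qquad\|Dr_j(p_j)\Delta_j\|\le\eta/2,\qquad j\in\mathcal I(k,n).
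\]
By (a), $\|\Delta_j^-\|\le\bar c+2$, so $\|\Delta_j\|\le B$ by \eqref{eq:win}. By \eqref{eq:lin}, $\|Dr_j(p_j^*)\Delta_j\|\le\eta$. This contradicts Lemma~\ref{lem:exc}(b). The assertion follows from \eqref{eq:claim} and the last bound in \eqref{eq:Gbounds}.
\end{proof}

We turn to the test problem. Let $\check e_k$ be the distance from $\check x_k$ to the true state. The true states are feasible in \eqref{eq:test}, and the square root of their cost is at most $\sqrt\kappa\,\check e_{k-1}+w_k+L\|\check\vartheta_k-\theta\|$. By \eqref{eq:det} and the triangle inequality, $\check e_k$ is at most this number plus $\sqrt{V_k}$. Therefore
\begin{equation}\label{eq:iss}
\max\{2\sqrt{V_k},\,\check e_k\}\le q\check e_{k-1}+2w_k+2L\|\check\vartheta_k-\theta\|.
\end{equation}
Moreover, if $a_k\ge n$, then $k\ge n$, and by \eqref{eq:age} the windows $\check p_j$, $j\in\mathcal I(k,n)$, share one parameter and satisfy
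\begin{equation}\label{eq:passed}
\text{all jumps and all }\|r_j(\check p_j)\|\text{ are at most }bq^{a_k-n}/\sqrt\kappa .
\end{equation}

\begin{lem}\label{lem:test}
(a) For every integer $A\ge1$ there are $n\ge1$ and $\eta>0$ such that, if $k\ge n$ and $w_j\le\eta$ on $\mathcal I(k,n)$, then $a_j\ge A$ for some $j\in\mathcal I(k,n)$.

(b) There are $\eta_*,c_*>0$, independent of the trial values, such that for $k\ge1$,
\[
q^{a_k}+E_k\le\eta_*\quad\Longrightarrow\quad\|\check p_k-p_k^*\|\le c_*(q^{a_k}+E_k).
\]
\end{lem}

\begin{proof}
(a) Let $\eta=(1-q)q^Ab/4$, $M=M(\eta/L)$ and $n=(M+1)A$. Suppose that $a_j<A$ throughout $\mathcal I(k,n)$. Then any $A$ consecutive steps of this interval contain a rejection. Hence $M$ consecutive trial values are started in the interval and rejected in it, each within $A$ steps. One of them satisfies $L\|\check\vartheta-\theta\|\le\eta$. Let it be first used at step $s+1$. Since $\check e_s\le b$, iterating \eqref{eq:iss} gives
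\[
\sqrt{V_{s+l}}\le\tfrac12bq^l+\frac{2\eta}{1-q}\le bq^l
\]
at its $l$-th step, for every $l\le A$. So it passes its first $A$ tests, a contradiction.

(b) Write $a=a_k$, $S=q^a+E_k$ and $R=\|\check\vartheta_k-\theta\|$. Let $B_0=c_0(1+2L/(1-q))$, and take $n,\eta$ from Lemma~\ref{lem:exc}(b) for $B=B_0+1$. If $S$ is small enough, then $a\ge n$. Iterating \eqref{eq:iss} from $\check e_{k-a}\le b$ yields
\[
\check e_j\le bq^{a-k+j}+\frac{2\rho^{j-k}E_k}{1-q/\rho}+\frac{2LR}{1-q},\qquad j\in\I_{[k-a,k]}.
\]
Together with \eqref{eq:win} and \eqref{eq:passed}, this gives a constant $C$ such that, on $\mathcal I(k,n)$, the jumps of the $\check p_j$ are at most $CS$ and
\begin{equation}\label{eq:testwin}
\|r_j(\check p_j)\|+w_j\le CS,\qquad\|\check p_j-p_j^*\|\le B_0R+CS.
\end{equation}
By \eqref{eq:passed} and Lemma~\ref{lem:exc}(a), $R$ is below any prescribed positive number once $S$ is small enough. Choose $\eta_*$ such that $S\le\eta_*$ implies $a\ge n$, $CS\le\eta$, $BR\le\tau_0$ and $B\omega(BR)\le\eta/2$.

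Suppose that $R>2CS/\eta$, and set $\Delta_j=(\check p_j-p_j^*)/R$. These vectors share one parameter component of norm one, have jumps at most $\eta$, and satisfy $\|\Delta_j\|\le B$. By \eqref{eq:lin} and \eqref{eq:testwin},
\[
\|Dr_j(p_j^*)\Delta_j\|\le CS/R+B\omega(BR)\le\eta .
\]
This contradicts Lemma~\ref{lem:exc}(b). Thus $R\le2CS/\eta$, and \eqref{eq:testwin} for $j=k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~I shows that small errors contract, whichever window is selected. Part~II shows that small errors are reached in bounded time when the disturbances are small. Part~III combines the two.

\textbf{Part I.} Define
\[
C_1=c_0\Big(1+\frac{c_\Gamma}{\sqrt\kappa}\Big),\qquad C_2=2\Big((1+L)C_1+\frac{c_\Gamma}{\rho}+1\Big).
\]
Choose $\Lambda\ge\max\{1,2c_*\bar c\}$ with $\nu:=q/\rho+2/\Lambda<1$. Then choose $\varepsilon_0>0$ so small that
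\begin{equation}\label{eq:eps0}
C_1\rho^{-n_\Gamma}\varepsilon_0\le\min\{\eta_\Gamma,\tau_0\},\quad
\nu+C_1\omega(C_1\varepsilon_0)\le1,\quad
\Lambda C_2^2\varepsilon_0\le\beta,\quad2\varepsilon_0\le\eta_* .
\end{equation}
Let $G$ be any sequence with $G_j\ge\Lambda E_j$ and $G_{j+1}\ge\rho G_j$ for all $j\ge0$. Denote by $(H_k)$ the statement
\[
\|e_k\|_{\Gamma_k}\le G_k,\qquad\sqrt{m_k}\le C_2G_k,\qquad
\|p_j-p_j^*\|\le C_1G_j\ \text{ for all }j\ge1\text{ in }\mathcal I(k,n_\Gamma).
\]
We prove that $(H_{k-1})$ and $G_k\le\varepsilon_0$ imply $(H_k)$.

By the first condition in \eqref{eq:eps0}, Lemma~\ref{lem:weight}(b) applies to $\Gamma_{k-1}$. In particular, $\|e_{k-1}\|\le c_\Gamma G_k/\rho$. Any $p\in\PP$ with $\|p-p_k^*\|\le C_1G_k$ therefore satisfies
\[
\sqrt{g_k(p)}\le(1+L)\|p-p_k^*\|+\|e_{k-1}\|+w_k\le\tfrac12C_2G_k .
\]
Since $\sqrt\kappa/\rho<1/2$, every such $p$ also satisfies
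\begin{equation}\label{eq:mon}
\sqrt{\kappa m_{k-1}+g_k(p)}\le C_2G_k .
\end{equation}
Let $\Delta=p_k^\circ-p_k^*$. The triangle inequality and $J_k(p_k^\circ)\le J_k(p_k^*)$ give
\begin{equation}\label{eq:opt}
\begin{aligned}
\big(\kappa\|\Delta^-\|_{\Gamma_{k-1}}^2+\|r_k(p_k^\circ)-r_k(p_k^*)\|^2\big)^{1/2}
&\le2\sqrt{J_k(p_k^*)}\\&\le q\|e_{k-1}\|_{\Gamma_{k-1}}+2w_k\le\nu G_k .
\end{aligned}
\end{equation}
By \eqref{eq:win}, $\|\Delta\|\le C_1G_k$, so \eqref{eq:mon} holds for $p_k^\circ$.

Suppose that \eqref{eq:select} selects $p_k^\circ$. Then $e_k=-\Delta^+$. Insert $\Delta$ in \eqref{eq:Gamma}, and use \eqref{eq:lin} at $p_k^\circ$ together with \eqref{eq:opt}. This gives
\[
\|e_k\|_{\Gamma_k}\le\nu G_k+\omega(\|\Delta\|)\|\Delta\|\le G_k ,
\]
so $(H_k)$ holds.

Suppose instead that \eqref{eq:select} selects $\check p_k$. Then \eqref{eq:mon} for $p_k^\circ$ and \eqref{eq:eps0} give
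\[
q^{a_k}\le C_2^2G_k^2/\beta\le G_k/\Lambda .
\]
The square of $G_k$ is what makes the rule \eqref{eq:select} work for every level of excitation. We obtain $q^{a_k}+E_k\le2G_k/\Lambda\le\eta_*$, so Lemma~\ref{lem:test}(b) yields $\|p_k-p_k^*\|\le G_k/\bar c\le C_1G_k$. Now $(H_k)$ follows from \eqref{eq:Gbounds} and \eqref{eq:mon}.

\textbf{Part II.} We find $n\ge1$ and $\eta\in(0,\varepsilon_0/\Lambda]$ with the following property. If $s\ge0$ and $w_j\le\eta$ on $\I_{[s+1,s+n]}$, then some $k_0$ in this interval satisfies
\begin{equation}\label{eq:capture}
\|e_{k_0}\|_{\Gamma_{k_0}}\le\varepsilon_0,\qquad\sqrt{m_{k_0}}\le\varepsilon_0,\qquad
\|p_j-p_j^*\|\le\varepsilon_0\ \text{ on }\mathcal I(k_0,n_\Gamma).
\end{equation}
By Assumption~\ref{ass:reg}, the $g_k$ are uniformly bounded on $\PP$, so $m_k\le\bar m$ for a constant $\bar m$. Choose $n_0\ge n_\Gamma$ and $\varepsilon_1\in(0,\varepsilon_0/\bar c]$ with
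\begin{equation}\label{eq:n0}
\kappa^{n_0-1}\bar m+(L+3)^2\varepsilon_1^2/(1-\kappa)\le\varepsilon_0^2 .
\end{equation}
Take $n_1,\eta_1$ from Lemma~\ref{lem:exc}(a) for $\varepsilon_1$. Choose an integer $A_0\ge n_1$ with
\[
bq^{A_0-n_1}/\sqrt\kappa\le\eta_1,\qquad\beta q^{A_0}\kappa^{-n_1}\le\eta_1^2 .
\]
Take $n_2,\eta_2$ from Lemma~\ref{lem:test}(a) for $A=A_0+n_0$. Set $n=n_0+n_1+n_2$ and $\eta=\min\{\eta_1,\eta_2,\varepsilon_1,\varepsilon_0/\Lambda\}$.

By Lemma~\ref{lem:test}(a), $a_{k_0}\ge A_0+n_0$ for some $k_0\in\mathcal I(s+n,n_2)$. Let $j\in\mathcal I(k_0,n_0)$. Then $a_j\ge A_0$ and $\mathcal I(j,n_1)\subset\I_{[s+1,s+n]}$. If $\check p_j$ is selected, the test windows form an $\eta_1$-chain on $\mathcal I(j,n_1)$ by \eqref{eq:passed}. Otherwise $m_j<\beta q^{A_0}$. Since $g_l(p_l)\le\kappa^{l-j}m_j$ for $l\le j$, the selected windows then form an $\eta_1$-chain on $\mathcal I(j,n_1)$. In both cases, Lemma~\ref{lem:exc}(a) gives $\|p_j-p_j^*\|\le\varepsilon_1$.

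This proves the first and the third bound in \eqref{eq:capture}. It also gives $\sqrt{g_j(p_j)}\le(L+3)\varepsilon_1$ on $\mathcal I(k_0,n_0-1)$, so the second bound follows from \eqref{eq:n0}.

\textbf{Part III.} Fix $K\ge1$. Suppose first that $E_j\le\varepsilon_0/\Lambda$ for all $j\le K$. With $G_j=\Lambda E_j$, statement $(H_0)$ holds by the initialization, and Part~I gives
\begin{equation}\label{eq:local}
\|e_K\|\le\|p_K-p_K^*\|\le C_1\Lambda E_K .
\end{equation}
Otherwise, let $s$ be the last index in $\I_{[0,K]}$ with $E_s>\eta$. Then $E_K\ge\rho^{K-s}\eta$. If $K\le s+n$, we have
\[
\|e_K\|\le\operatorname{diam}(\X\times\Theta)\,\rho^{-n}E_K/\eta .
\]
If $K>s+n$, take $k_0$ from Part~II and set $G_j=\max\{\Lambda E_j,\varepsilon_0\rho^{j-k_0}\}$. Then \eqref{eq:capture} implies $(H_{k_0})$, and $G_j\le\varepsilon_0$ on $\I_{[k_0,K]}$. Part~I gives
\[
\|e_K\|\le C_1G_K\le C_1\max\{\Lambda,\varepsilon_0\rho^{-n}/\eta\}E_K .
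\]
Hence there is a constant $C$ with $\|e_K\|\le CE_K$ for all $K\ge0$.

We return to the original time index $t=t_0+KN$. During the initialization,
\[
\|\hat x_{j+1}-x_{j+1}\|\le2\|f(\hat x_j,u_j,\hat\theta_0)-x_{j+1}\| .
\]
So $\|e_{t_0}\|$ is at most a constant times $\max\{\|e_0\|,\max_{j<t_0}\|d_j\|\}$. Each $w_k$ is at most a constant times the largest disturbance norm in its window. Since $\rho=\bar\rho^N$, inserting these bounds into $E_K$ gives \eqref{eq:RGES} with $\rho_1=\rho_2=\bar\rho$.
\end{proof}

\section{Necessity of the excitation condition and of the search}

\begin{prop}\label{prop:nec}
Let Assumption~\ref{ass:reg} hold and fix an input sequence. Suppose that some estimator, given by arbitrary functions of $\hat z_0$ and all past data, satisfies \eqref{eq:RGES} with $d=(d',d'')$ and common constants for all trajectories of \eqref{eq:add} in $\X'\times\Theta'$ under this input. Then there are $\gamma$ and $T$ such that every trajectory of \eqref{eq:sys} under this input is $(\gamma,T)$-exciting.
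\end{prop}

\begin{proof}
Let the defects of $(\xi,\vartheta)$ and $(x,\theta)$ be at most $\varepsilon$ at the times $s,\dots,s+l-1$. Set $\xi_j=x_j$ for $j<s$. Both pairs are then trajectories of \eqref{eq:add} with the same data, and all their disturbances are bounded by a constant $\bar d$. For a common $\hat z_0$, the estimator returns the same value for both at time $s+l$. Thus
\[
\|\vartheta-\theta\|\le2\max\big\{c_1\rho_1^l\operatorname{diam}(\X'\times\Theta'),\ c_2\rho_2^l\bar d,\ c_2\varepsilon\big\}.
\]
Take $\gamma=2c_2$, and take $l=T(\varepsilon)$ so large that the last term is the maximum.
\end{proof}

Under Assumptions~\ref{ass:reg} and~\ref{ass:det}, the scheme of Section~\ref{sec:scheme} therefore achieves \eqref{eq:RGES} on $\X\times\Theta$ for every input for which any estimator achieves it for \eqref{eq:add} on $\X'\times\Theta'$. This includes full information estimators that are tuned to the input. A single problem with a quadratic prior does not have this property.

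\begin{prop}\label{prop:fail}
Consider $x_{t+1}=0$, $y_t=u_{1,t}\theta(\theta-u_{2,t})$ with $\X=\{0\}$, $\Theta=[0,5]$ and $\U=\{0,1\}\times\{4,5\}$. This system satisfies Assumptions~\ref{ass:reg} and~\ref{ass:det}. For every $N\ge1$, it has an exciting, disturbance-free trajectory with $\theta=0$ and the following property. Let $\hat\theta_0\in[4,5]$, and let each $\hat\theta_t$ minimize over $\Theta$ the sum of $\alpha_t(\vartheta-\bar\vartheta_t)^2$ and a nonnegatively weighted sum of the last $\min\{t,N\}$ squared output errors. If $\alpha_t>0$ and $\bar\vartheta_t\in\{\hat\theta_0,\dots,\hat\theta_{t-1}\}$, then $\hat\theta_t\ge4$ for all $t$.
\end{prop}

\begin{proof}
The assumptions hold with $P$ and $Q$ identity matrices. Let $u_{1,t}=1$ exactly at the multiples of $N$, and let $u_{2,t}$ alternate between $4$ and $5$ at these times. Since $\max\{|\vartheta(\vartheta-4)|,|\vartheta(\vartheta-5)|\}\ge|\vartheta|/2$, the trajectory is exciting with $\gamma=2$ and $T\equiv2N$.

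A horizon contains at most one sample with $u_1=1$. The cost is thus $\alpha_t(\vartheta-\bar\vartheta_t)^2+\alpha'\vartheta^2(\vartheta-c)^2$ with $\alpha'\ge0$ and $c\in\{4,5\}$. By induction, $\bar\vartheta_t\in[4,5]$. Comparison with $\vartheta=c$ shows that $|\hat\theta_t-\bar\vartheta_t|\le1$, so $\hat\theta_t\ge3$. The cost is strictly decreasing on $[3,4]$, so $\hat\theta_t\ge4$.
\end{proof}

On this example, the schemes of \citet{SM23a,SM23b} and \citet{Muntwiler2023} have the stated form, and so does our joint problem if it is used alone. Our last result shows that saving memory can force a transient of as many excitation periods as a search would take. An estimator \emph{with $B$ bits} is a deterministic, possibly time-varying machine that reads one sample per step, has at most $2^B$ memory states, and computes its estimate from the time and its memory.

\begin{prop}\label{prop:memory}
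There is an absolute constant $c>0$ and, for each $o$, a system with $\Theta=[0,1]^o$ that satisfies Assumptions~\ref{ass:reg} and~\ref{ass:det} and has the following property. For every integer $l\ge1$, there is a family of disturbance-free trajectories of period $T_l=2(3l+1)^o$, all exciting with $\gamma=6ol^4$ and $T\equiv T_l$. If an estimator with $B$ bits has parameter error less than $1/(2l)$ after $H$ periods on each of them, then $HB+1\ge cl^o$.
\end{prop}

\begin{proof}
Let $x_{t+1}=0$, $\X=\{0\}$, $\Theta'=[-1,2]^o$ and $u=(u_1,u_2)\in[0,1]\times\Theta'$. The outputs are $u_1^2\sin(\pi\theta_i/u_1)$ for $i=1,\dots,o$, defined as zero for $u_1=0$, and $\max\{0,u_1^2-\|\theta-u_2\|^2\}^2$. Both assumptions hold.

Fix $u_1=1/l$ and the grid $\mathcal G=l^{-1}\mathbb Z^o\cap\Theta'$. Given $S_1,S_2\subset\mathcal G\cap\Theta$, let $u_2$ run through $\mathcal G\setminus S_1$ in the first half of each period and through $\mathcal G\setminus S_2$ in the second. Each half is filled up to $|\mathcal G|$ steps by repetitions. The family consists of the cases $S_1\cap S_2=\{\theta\}$. In these cases all outputs vanish, and $u_2$ visits every grid point except $\theta$ in each period.

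Let $\vartheta$ have output defects at most $\varepsilon$ for $T_l$ consecutive steps. The sine outputs show that $\vartheta$ is within $\sqrt o\,l\varepsilon/2$ of a grid point. If $\varepsilon\le l^{-4}/(2\sqrt o)$, this distance is at most $1/(2l)$. The grid point must then be $\theta$, since otherwise the last output would reach $9l^{-4}/16>\varepsilon$. For larger $\varepsilon$, we have $\|\vartheta-\theta\|\le3\sqrt o\le\gamma\varepsilon$. This proves the excitation claim.

Now let two parties hold $S_1$ and $S_2$. They simulate the estimator with zero outputs for $H$ periods and pass on its memory after each half period. With two more bits, they check whether the grid point nearest to the estimate belongs to both sets. This distinguishes $|S_1\cap S_2|=1$ from $|S_1\cap S_2|=0$ with $2HB+2$ bits. For subsets of an $n$-element set, this task requires $\Omega(n)$ bits of communication \citep{Razborov1992}. Here $n=(l+1)^o$.
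\end{proof}

\section{Example}

We verify the hypotheses analytically for the discretized Chua circuit, for which \citet{SM23a} used $N=200$:
\begin{align*}
x_1^+&=x_1+t_\Delta b_1(x_2-a_1x_1-a_2x_1^2-\theta x_1^3)+d_1,\\
x_2^+&=x_2+t_\Delta(x_1-x_2+x_3)+d_2,\\
x_3^+&=x_3-t_\Delta b_2x_2+d_3,\qquad y=x_1+d_4 .
\end{align*}
The coefficients other than $\theta$ are known and $t_\Delta b_1\ne0$. As in that paper, the states and the parameter lie in known compact sets and the disturbances are bounded.

Let $N=3$. The first equation gives $x_2$ at the first two instants of a window, and the second then gives $x_3$ at the first instant. Hence all states of the window are polynomials in the parameter, the process defects and the first three values of $x_1$. These polynomials are Lipschitz on bounded sets. So Assumption~\ref{ass:det} holds for every $\kappa\in(0,1/4)$ if $Q$ is a large multiple of the identity.

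Let $s_j$ be the first component of a sequence with parameter $\vartheta$, and put
\[
\chi_j=(s_{j+1}-s_j)/(t_\Delta b_1)+a_1s_j+a_2s_j^2+\vartheta s_j^3 .
\]
Eliminating the other two components shows that
\[
\chi_{j+2}-(2-t_\Delta)\chi_{j+1}+(1-t_\Delta+t_\Delta^2b_2)\chi_j-t_\Delta(s_{j+1}-s_j)
\]
is a fixed linear combination of process defects. Along the true trajectory, the coefficient of the parameter in this expression is
\[
\varphi_j=x_{1,j+2}^3-(2-t_\Delta)x_{1,j+1}^3+(1-t_\Delta+t_\Delta^2b_2)x_{1,j}^3 .
\]
If the defects of both sequences are at most $\varepsilon$ at the times $j,\dots,j+3$, their first components differ there by at most $2\varepsilon$. Subtracting the two expressions gives $|\varphi_j||\vartheta-\theta|\le C\varepsilon$ for a constant $C$.

The trajectory is therefore exciting if, for some $\alpha>0$ and $T_0$, any $T_0$ consecutive times contain a $j$ with $|\varphi_j|\ge\alpha$. In that case, Theorem~\ref{thm:main} gives \eqref{eq:RGES} with horizon $N=3$ and any prescribed rate, without knowledge of $\alpha$ or $T_0$. This comparison concerns the guarantee only, since longer horizons may well attenuate noise better.

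\section{Conclusion}

For $C^1$ systems on compact sets with exponentially detectable states, unknown constant parameters do not require a longer estimation horizon. A joint problem with a Gauss--Newton prior weight, supported by one test problem with a frozen parameter, converges robustly and exponentially under every uniform excitation in the sense of Definition~\ref{def:exc}. The excitation influences only the constants of the error bound. It remains open whether differentiability can be weakened to Lipschitz continuity, and which structure of the system permits a faster search.

\appendix
\section{Proof of Lemma~\ref{lem:exc}}

\begin{proof}
Consider an $\varepsilon$-chain in $\PP'$ whose windows share one parameter $\vartheta$. In each window but the first, replace the first state by the last state of the preceding window. This produces a single sequence in $\X'$. Its defects and the true defects are at most $c'\varepsilon$, where $c'=\|Q^{-1/2}\|(1+L)$. With $\gamma_1=\gamma c'$ and $\bar n(\varepsilon)=\lceil T(c'\varepsilon)/N\rceil$, Definition~\ref{def:exc} gives
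\begin{equation}\label{eq:block}
\|\vartheta-\theta\|\le\gamma_1\varepsilon\quad\text{if the chain has at least $\bar n(\varepsilon)$ windows.}
\end{equation}

(a) Let $\varepsilon'>0$. Choose $n\ge\bar n(\varepsilon')$ with $\kappa^{(n-1)/2}b\le\varepsilon'$, and set $\eta=\varepsilon'/(1+nL)$. The parameters of an $\eta$-chain on $\mathcal I(k,n)$ differ from the last one, $\vartheta$, by at most $n\eta$. Replacing all of them by $\vartheta$ gives an $\varepsilon'$-chain, so $\|\vartheta-\theta\|\le\gamma_1\varepsilon'$.

Let $\sigma_j$ be the distance between the first states of $\pi_j$ and $p_j^*$. Apply \eqref{eq:det} with parameter $\vartheta$ to the states of these two windows, and add the jump. This gives
\[
\sigma_{j+1}\le\sqrt\kappa\,\sigma_j+(3+L\gamma_1)\varepsilon' .
\]
Since $\sigma_{k-n+1}\le b$ and $\sqrt\kappa<1/2$, we obtain $\sigma_k\le(7+2L\gamma_1)\varepsilon'$. By \eqref{eq:win},
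\[
\|\pi_k-p_k^*\|\le c_0(9+2L\gamma_1+\gamma_1)\varepsilon',
\]
which is at most $\varepsilon$ for a suitable $\varepsilon'$.

(b) Choose $\tau\in(0,1]$ with $\tau B\le\tau_0$ and $B\omega(\tau B)\le1/(6\gamma_1)$. Set $\varepsilon=\tau/(2\gamma_1)$, $n=\bar n(\varepsilon)$ and $\eta=\min\{1,\varepsilon/3\}$. Suppose that vectors $\Delta_j$ as in the statement exist. The windows $\pi_j=p_j^*+\tau\Delta_j$ lie in $\PP'$, have jumps at most $\varepsilon$, and share one parameter at distance $\tau$ from $\theta$. By \eqref{eq:lin},
\[
\|r_j(\pi_j)\|\le\eta+\tau\eta+\tau B\omega(\tau B)\le\varepsilon .
\]
So they form an $\varepsilon$-chain, and \eqref{eq:block} gives $\tau\le\gamma_1\varepsilon=\tau/2$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Astolfi et~al.(2020)]{Astolfi2020} Astolfi, D., Postoyan, R., and Ne\v{s}i\'c, D. (2020). Uniting observers. \emph{IEEE Trans. Autom. Control}, 65(7).

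\bibitem[Chong et~al.(2015)]{Chong2015} Chong, M.S., Ne\v{s}i\'c, D., Postoyan, R., and Kuhlmann, L. (2015). Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. \emph{IEEE Trans. Autom. Control}, 60(9).

\bibitem[Fu and Barmish(1986)]{Fu1986} Fu, M. and Barmish, B.R. (1986). Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Autom. Control}, 31(12).

\bibitem[Kn\"ufer and M\"uller(2023)]{Knuefer2023} Kn\"ufer, S. and M\"uller, M.A. (2023). Nonlinear full information and moving horizon estimation: Robust global asymptotic stability. \emph{Automatica}, 150. arXiv:2105.02764.

\bibitem[K\"uhl et~al.(2011)]{Kuehl2011} K\"uhl, P., Diehl, M., Kraus, T., Schl\"oder, J.P., and Bock, H.G. (2011). A real-time algorithm for moving horizon state and parameter estimation. \emph{Comput. Chem. Eng.}, 35(1).

\bibitem[M{\aa}rtensson(1985)]{Martensson1985} M{\aa}rtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Syst. Control Lett.}, 6(2).

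\bibitem[Muntwiler et~al.(2023)]{Muntwiler2023} Muntwiler, S., K\"ohler, J., and Zeilinger, M.N. (2023). MHE under parametric uncertainty -- Robust state estimation without informative data. arXiv:2312.14049.

\bibitem[Rao et~al.(2003)]{Rao2003} Rao, C.V., Rawlings, J.B., and Mayne, D.Q. (2003). Constrained state estimation for nonlinear discrete-time systems: Stability and moving horizon approximations. \emph{IEEE Trans. Autom. Control}, 48(2).

\bibitem[Razborov(1992)]{Razborov1992} Razborov, A.A. (1992). On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106(2).

\bibitem[Reif and Unbehauen(1999)]{Reif1999} Reif, K. and Unbehauen, R. (1999). The extended Kalman filter as an exponential observer for nonlinear systems. \emph{IEEE Trans. Signal Process.}, 47(8).

\bibitem[Schiller and M\"uller(2023a)]{SM23a} Schiller, J.D. and M\"uller, M.A. (2023a). A moving horizon state and parameter estimation scheme with guaranteed robust convergence. \emph{IFAC-PapersOnLine}, 56(2). arXiv:2211.09053.

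\bibitem[Schiller and M\"uller(2023b)]{SM23b} Schiller, J.D. and M\"uller, M.A. (2023b). Nonlinear moving horizon estimation for robust state and parameter estimation -- extended version. arXiv:2312.13175.

\bibitem[Schiller et~al.(2023)]{Lyap2023} Schiller, J.D., Muntwiler, S., K\"ohler, J., Zeilinger, M.N., and M\"uller, M.A. (2023). A Lyapunov function for robust stability of moving horizon estimation. \emph{IEEE Trans. Autom. Control}, 68(12). arXiv:2202.12744.

\bibitem[Taghavifar and Delgado~Aguilar(2026)]{Taghavifar2026} Taghavifar, H. and Delgado Aguilar, B. (2026). Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation. arXiv:2608.30977.

\bibitem[Tyukin et~al.(2013)]{Tyukin2013} Tyukin, I.Y., Steur, E., Nijmeijer, H., and van Leeuwen, C. (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. \emph{Automatica}, 49(8). arXiv:0903.2361.
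\end{thebibliography}

\end{document}
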